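# Mann Iterations for Real Functions: A Frequency Criterion and Sharp Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

We determine which Hausdorff means with an $L^1$-Hölder density make the Mann iteration converge for every Lipschitz self-map of a compact interval, and we do the same for a wider class of matrices asymptotic to these means. The criterion is a sign condition on the moment function. Under a bounded variation hypothesis it is also the criterion for all continuous maps. We then find the exact Lipschitz constant at which convergence is lost for the Cesàro and Hölder means of every order $\alpha>2$. For the Hölder mean it is $\sec^\alpha(\pi/\alpha)$.

## 1. MEANS WITH A PROFILE

Throughout, $f$ is a continuous map of a compact interval $[a,b]$ into itself, and $A=[a_{n,k}]$, $0\le k\le n$, is a nonnegative triangular matrix with row sums $1$. The *Mann iteration* [10] is

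$$u_0\in[a,b],\qquad x_n:=\sum_{k=0}^n a_{n,k}u_k,\qquad u_{n+1}:=f(x_n). \tag{1}$$

We say that $A$ *works for* $f$ if $\{x_n\}$ converges for every $u_0$. When $A$ is regular the limit is a fixed point of $f$.

Regular weighted means with $a_{n,n}\to0$ work for every $f$ [5, 12]. Borwein and Borwein [3] extended this to certain products of two weighted means, exhibited a regular matrix that fails, and left the Cesàro and Hölder means of order two undecided. We seek a necessary and sufficient condition among matrices whose rows have a limiting shape.

Let $w$ be a probability density on $(0,1)$, extended by zero, such that for some $\gamma>0$

$$\int_{\mathbb R}|w(r+h)-w(r)|\,dr=O(h^\gamma)\qquad(h\downarrow0). \tag{2}$$

Every monotone density in $L^p$, $p>1$, qualifies. We say that $A$ has *profile* $w$ if, for some $\gamma>0$,

$$\sum_{k=0}^n\Big|a_{n,k}-\int_{k/(n+1)}^{(k+1)/(n+1)}w(r)\,dr\Big|=O(n^{-\gamma}). \tag{3}$$

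*Conditions* (2) *and* (3) *are assumed from now on.* They make $A$ regular. For the necessity of our criterion we shall also require

$$a_{n,k}>0\quad(0\le k\le n),\qquad a_{n+1,0}<a_{n,0}. \tag{4}$$

The basic example is the *Hausdorff mean* of $w$ [6, Chap. XI],

$$a_{n,k}:=\binom nk\int_0^1r^k(1-r)^{n-k}w(r)\,dr.$$

The densities $\alpha(1-r)^{\alpha-1}$ and $(\log 1/r)^{\alpha-1}/\Gamma(\alpha)$ give the Cesàro mean $C_\alpha$ and the Hölder mean $H_\alpha$. Comparison of sums with integrals shows that the Nörlund means and the weighted means with weights $(n+1)^{\alpha-1}$, $\alpha>0$, also have profiles. They too satisfy (4).

Define the kernel and the moment function by

$$K(t):=e^{-t}w(e^{-t}),\qquad m(s):=\int_0^1r^sw(r)\,dr=\int_0^\infty e^{-st}K(t)\,dt,$$

and put $G(\omega):=m(i\omega)$. Our criterion, established in Theorem 9, is

$$\operatorname{Im}G(\omega)<0\quad\text{whenever }\omega>0\text{ and }G(\omega)\ne0. \tag{P}$$

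Theorem 13 says exactly what survives for the classical means that violate (P).

LEMMA 1. *The Hausdorff mean of $w$ has profile $w$ and satisfies* (4).

*Proof.* Condition (4) is clear. On $(0,1)$ let $w_\delta(r):=\delta^{-1}\int_r^{r+\delta}w$. By (2),

$$\|w-w_\delta\|_1=O(\delta^\gamma),\qquad w_\delta=-\int_0^1 1_{(0,c)}\,w_\delta'(c)\,dc,\qquad\|w_\delta'\|_1=O(\delta^{\gamma-1}). \tag{5}$$

The left side of (3) is a seminorm in $w$, bounded by $2\|w\|_1$. For $w=1_{(0,c)}$ we have $(n+1)a_{n,k}=\Pr(B>k)$, where $B$ is binomial with parameters $n+1$ and $c$. The seminorm is then at most $\mathbb E|B-\mathbb EB|/(n+1)\le(n+1)^{-1/2}$. Now use (5) with $\delta:=n^{-1/2}$. ∎

We pass to logarithmic time. Given any real sequence $\{u_n\}$ with transform $\{x_n\}$, set $u(t):=u_0$ for $t<0$ and

$$u(t):=u_n,\quad x(t):=x_{n-1}\qquad(n\le e^t<n+1,\ n\ge1).$$

Put $y:=K*u$, the convolution being over $\mathbb R$. For iteration (1) we have $u(t)=f(x(t))$ when $t\ge0$.

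LEMMA 2. *There are $\gamma\in(0,1)$ and $C$, depending only on $A$ and $w$, such that $\int e^{\gamma t}K(t)\,dt<\infty$ and*

$$|x(t)-y(t)|\le Ce^{-\gamma t}\sup_{s\le t}|u(s)|\qquad(t\ge0). \tag{6}$$

*Proof.* By (2), $\int_0^hw=O(h^\gamma)$, which gives the first assertion with a smaller $\gamma$. Since $y(\log n)=\sum_{k<n}u_k\int_{k/n}^{(k+1)/n}w$, condition (3) gives (6) at $t=\log n$.

For intermediate $t$ it suffices to know that

$$\|K(\cdot+h)-K\|_1=\int_0^\infty|e^{-h}w(e^{-h}r)-w(r)|\,dr=O(h^\gamma).$$

The integral is at most $2h$ when $w$ is replaced by $1_{(0,c)}$, so this follows from (5) with $\delta:=h$. ∎

We fix such a $\gamma$, decreasing it when convenient. Thus $m$ is analytic for $\operatorname{Re}s>-\gamma$ and tends to zero as $|s|\to\infty$ there. The function $-\operatorname{Im}G(\omega)/\omega$ extends continuously to $\omega=0$, with value $\mu:=\int tK(t)\,dt>0$.

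Call $y$ *slowly oscillating* if $\sup_{0\le h\le1}|y(t+h)-y(t)|\to0$ as $t\to\infty$.

LEMMA 3. *If $y$ arises from* (1) *and is slowly oscillating, then $\{x_n\}$ converges.*

*Proof.* By (6) and uniform continuity, $u-f(y)\to0$. Hence $u(t-s)-u(t)\to0$ for each $s$, and dominated convergence gives $u-y\to0$. So $f(y)-y\to0$, and the cluster set of $y$ is an interval $I$ of fixed points.

Suppose that $c<d$ are interior points of $I$. Let

$$J(t):=\int_0^\infty\Big(\int_s^\infty K\Big)u(t-s)\,ds.$$

Then $J$ is Lipschitz, $J'=u-y$ almost everywhere, and $J-\mu y\to0$. There are arbitrarily late intervals on which $y$ goes from $c$ to $d$ while staying in $[c,d]$. The increments of $J$ over them tend to $\mu(d-c)$.

On these intervals, however, $x(t)\in I$, so $u=x$ and $J'=O(e^{-\gamma t})$. The increments therefore tend to zero, a contradiction. ∎

## 2. TWO CONVERGENCE RESULTS

The first result uses a multiplier of the kind introduced in control theory by O'Shea and by Zames and Falb [16].

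PROPOSITION 4. *Suppose that $f$ is $L$-Lipschitz and that, for some $q>0$,*

$$\sup_{\omega>0}\Big(|G(\omega)|^2+q\,\frac{\operatorname{Im}G(\omega)}{\omega}\Big)<\frac1{L^2}. \tag{7}$$

*Then $A$ works for $f$.*

*Proof.* Extend $f$ to $\mathbb R$ by constants. Increasing $L$ slightly, we may assume that it exceeds the Lipschitz constant of $f$. Then

$$\varphi(L\xi+f(\xi)):=L\xi-f(\xi)$$

defines an increasing Lipschitz function on $\mathbb R$. Put $p_\pm:=Ly\pm u$. By (6), $p_--\varphi(p_+)=O(e^{-\gamma t})$.

Let $\kappa:=qL/2$, $E(t):=\kappa e^{-\kappa t}1_{t>0}$ and $z:=E*p_+$. Since $z'=\kappa(p_+-z)$,

$$\int_0^T\varphi(p_+)(p_+-z)\,dt\ge\int_0^T\varphi(z)(p_+-z)\,dt=\frac1\kappa\int_{z(0)}^{z(T)}\varphi .$$

Thus $\int_0^Tp_-(p_+-E*p_+)\,dt$ is bounded below independently of $T$.

Each factor of this integrand is the convolution of $u$ with a finite measure on $[0,\infty)$ having a finite first moment. Replacing $u$ by $u_T:=u1_{[0,T]}$ and integrating over $\mathbb R$ therefore changes the integral by $O(1)$. By Parseval's formula the new integral is $(2\pi)^{-1}\int M|\hat u_T|^2d\omega$, where

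$$\begin{aligned}M&=\operatorname{Re}\Big[(L\bar G-1)(LG+1)\frac{i\omega}{\kappa+i\omega}\Big]\\&=\frac{\omega^2}{\kappa^2+\omega^2}\Big[L^2\Big(|G|^2+q\frac{\operatorname{Im}G}{\omega}\Big)-1\Big].\end{aligned}$$

By (7) the last bracket is at most a negative constant. Hence $\|u_T-E*u_T\|_2$ is bounded, and so $u-E*u\in L^2(\mathbb R)$.

Now $y-E*y=K*(u-E*u)$ is square integrable and uniformly continuous, so it tends to zero. So does $(E*y)'=\kappa(y-E*y)$. Thus $y$ is slowly oscillating and Lemma 3 applies. ∎

For merely continuous $f$ we assume that

$$K\text{ has bounded variation on }\mathbb R\text{ and }\int e^{\gamma t}\,|dK(t)|<\infty\text{ for some }\gamma>0. \tag{V}$$

This holds whenever $w$ has bounded variation, and for $H_\alpha$ with $\alpha\ge1$. It implies (2): taking $\gamma<1$, it makes $\int_0^hw=O(h^\gamma)$ and makes the variation of $w$ on $[h,\infty)$ of order $O(h^{\gamma-1})$.

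PROPOSITION 5. *If* (P) *and* (V) *hold, then $A$ works for every continuous $f$.*

*Proof.* By (V), $y$ is Lipschitz and $y'=dK*u$ almost everywhere. Let $V$ be a primitive of $f(\xi)-\xi$. Then $V(y)'=(u-y)y'+o(1)$.

*Step* 1: *an energy inequality.* For $c<d$ let $v$ agree with $u$ on $[c,d]$, with $v:=u(c)$ to the left and $v:=u(d)$ to the right. The Laplace transform $\tilde v$ of $v-u(c)$ is entire except for a possible simple pole at $0$. By Parseval's formula and (P),

$$Q(c,d):=\int_{\mathbb R}(v-K*v)(dK*v)\,dt=\frac1{2\pi}\int_{\mathbb R}-\omega\operatorname{Im}G(\omega)\,|\tilde v(i\omega)|^2d\omega\ge0. \tag{8}$$

Put

$$D(t):=\int_0^\infty e^{-\gamma s}|u(t-s)-u(t)|\,ds.$$

By (V) and Fubini's theorem, the integrals of $|K*(u-v)|$ and $|dK*(u-v)|$ over $[c,d]$ are $O(D(c))$. Since $dK$ has total mass zero, $dK*v$ vanishes for $t<c$, and $\int_d^\infty|dK*v|=O(D(c)+D(d))$. All factors are bounded, so

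$$V(y(d))-V(y(c))\ge Q(c,d)-C[D(c)+D(d)]-(d-c)\,o(1), \tag{9}$$

where $o(1)$ tends to zero as $c\to\infty$, uniformly in $d$.

*Step* 2: *$Q$ controls oscillation.* The real zeros of $G$ are isolated. Hence $K$ can be approximated in $L^1$ by functions whose Fourier transforms have compact support in $\{G\ne0\}$. To see this, convolve with a Fejér kernel and then treat the finitely many relevant zeros of $G$ by the standard lemma [13, Lemma 9.2]. That lemma makes a transform vanish near one of its zeros by a small $L^1$ change, localized in frequency.

Given $\eta>0$, choose such an approximant $K_\eta$ with $2\max(|a|,|b|)\|K-K_\eta\|_1\le\eta$, and let $g:=(K_\eta*v)'$. On the support of $\hat K_\eta$, the function $-\operatorname{Im}G(\omega)/\omega$ has a positive minimum. Using (8), we obtain for $c\le t\le t'\le d$

$$|y(t')-y(t)|\le\eta+Ce^{-\gamma(t-c)}+\int_t^{t'}|g|,\qquad\int_{\mathbb R}|g|^2\le C_\eta Q(c,d). \tag{10}$$

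*Step* 3: *for each $\varepsilon>0$ there is a $T$ such that every sufficiently late interval of length $T$ contains a point with $D<\varepsilon$.* Choose $\ell$ and $\eta$ so that, for late $t$, we have $D(t)<\varepsilon$ whenever $y$ oscillates by at most $3\eta$ on $[t-\ell,t]$.

By (9) there is a constant $C_0$, independent of $T$, such that $Q(c,c+T)\le C_0$ for all sufficiently large $c$. Take $T:=2N\ell$ and divide the second half of $[c,c+T]$ into $N$ intervals of length $\ell$. On one of them $\int|g|\le(\ell C_\eta C_0/N)^{1/2}$. For large $N$ the claim follows from (10).

*Step* 4: *conclusion.* Suppose that $y$ is not slowly oscillating. By (10) there are $q_0>0$ and arbitrarily late intervals of a fixed length, which we call *bad*, such that $Q(c,d)\ge q_0$ whenever $[c,d]$ contains one of them.

The image $Z$ under $V$ of the fixed point set is the set of critical values of a $C^1$ function. It is therefore compact and null. Choose a nonempty finite set $B$, disjoint from $Z$, that meets every open interval of length $q_0/2$ in $V([a,b])$. Let $\delta:=\operatorname{dist}(B,Z)$.

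We have $|f(y)-y|=O(D)+o(1)$. So, for small $\varepsilon$, the distance from $V(y(t))$ to $B$ exceeds $\delta/2$ at all late times with $D(t)<\varepsilon$. Require also that $3C\varepsilon<\min(\delta,q_0/2)$, with $C$ as in (9).

By Step 3 there are such times $t_j\uparrow\infty$ with bounded gaps. Deleting those that lie in a sparse sequence of bad intervals, we arrange that infinitely many of the $[t_j,t_{j+1}]$ contain a bad interval. By (9), the increments of $V(y(t_j))$ eventually exceed $-\delta$, and infinitely often exceed $q_0/2$.

The number of points of $B$ below $V(y(t_j))$ is therefore eventually nondecreasing, and it increases infinitely often. This is impossible. Lemma 3 completes the proof. ∎

## 3. NEGATIVE RESULTS AND THE CRITERION

Until Theorem 9 we suppose that $\lambda$ is real and

$$\lambda m(s_0)=1,\qquad\sigma_0:=\operatorname{Re}s_0\ge0,\qquad\operatorname{Im}s_0\ne0. \tag{11}$$

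Then $|\lambda|>1$. Instability of the linear map $\lambda x$ does not by itself give a divergent iteration, since an orbit that leaves one fixed point may settle at another. We shall show that the data attracted to the unstable point have codimension at least two, and so cannot separate two basins.

Let $Y_N$ be the space of those $(u_0,\dots,u_N)\in\mathbb R^{N+1}$ whose continuation by $u_{n+1}:=\lambda x_n$, $n\ge N$, tends to zero.

LEMMA 6. *For large $N$ the codimension of $Y_N$ is at least two.*

*Proof.* The function $1-\lambda m$ has finitely many zeros in $\operatorname{Re}s\ge-\gamma/2$. Choose $\beta\in(\sigma_0-\gamma/2,\sigma_0)$, positive if $\sigma_0>0$, so that there are none in $\beta\le\operatorname{Re}s<\sigma_0$. Write $\|v\|:=\operatorname{ess\,sup}e^{-\beta t}|v(t)|$.

For complex $c$ with $|c|=1$, take $u_0:=0$ and $u_n:=\operatorname{Re}(cn^{s_0})$ for $1\le n\le N$. It suffices to show that, for large $N$, none of these data lie in $Y_N$. Suppose that one does.

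Put $h:=u-\lambda K*u$ and $T:=\log(N+1)$. Both $u$ and $h$ vanish for $t<0$. The function $\operatorname{Re}(ce^{s_0t})$ solves $v=\lambda K*v$, and on $(-\infty,T)$ it differs from $u$ by $O(e^{(\sigma_0-\gamma)t})$. Together with (6) this gives

$$|h(t)|\le\begin{cases}Ce^{(\sigma_0-\gamma)t},&0\le t<T,\\ Ce^{-\gamma t}\sup_{s\le t}|u(s)|,&t\ge T,\end{cases} \tag{12}$$

with $C$ independent of $N$ and $c$. In particular $e^{-\beta t}h\in L^1\cap L^\infty$.

We claim that $e^{-\beta t}u\in L^2$. This is clear if $\sigma_0>0$. If $\sigma_0=0$, the Laplace transform $\tilde u=\tilde h/(1-\lambda m)$ continues meromorphically to $\operatorname{Re}s>-\gamma$. Since $u\to0$, it is analytic in $\operatorname{Re}s>0$ and satisfies $\tilde u(\sigma+i\omega)=o(1/\sigma)$ as $\sigma\downarrow0$. So it has no poles on the imaginary axis, and hence none in $\operatorname{Re}s\ge\beta$. As $|\tilde u|\le2|\tilde h|$ for large $|s|$, it belongs to the Hardy space $H^2$ of that half-plane. The Paley–Wiener theorem proves the claim.

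By Wiener's lemma, on the line $\operatorname{Re}s=\beta$ the function $1/(1-\lambda m)$ is $1$ plus the Fourier transform of an integrable function. Hence $\|u\|\le C\|h\|<\infty$, and (12) yields

$$\|u\|\le C+Ce^{-\gamma T/2}\|u\|.$$

So $\|u\|\le2C$ for large $N$. But $\|u\|\ge\max_{1\le n\le N}n^{-\beta}|\operatorname{Re}(cn^{s_0})|$. This tends to infinity uniformly in $c$, because $\beta<\sigma_0$ and $s_0$ is not real. ∎

Let $g_\sigma$ be the continuous function that equals $\lambda x$ on $[-1,1]$ and has slope $\sigma$ elsewhere.

LEMMA 7. *Fix $N\ge0$ and let $d:=\operatorname{codim}Y_N$. For all but countably many $\sigma$, the data $(u_0,\dots,u_N)$ whose continuation by $u_{n+1}:=g_\sigma(x_n)$ has $x_n\to0$ lie in a countable union of affine subspaces of codimension at least $d$.*

*Proof.* Let $\mathcal S$ be the space of sequences satisfying $u_{n+1}=\lambda x_n$ for all large $n$, and $\mathcal S_0$ its subspace of null sequences. An *itinerary* assigns to each $n\ge N$ one of the three affine formulas for $g_\sigma$, the middle one being used for all large $n$. There are countably many itineraries, and each continuation with $x_n\to0$ follows one of them.

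Applying the formulas of a fixed itinerary, regardless of where $x_n$ lies, defines an affine map $\mathbb R^{N+1}\to\mathcal S/\mathcal S_0$. Its values lie in a finite-dimensional space independent of $\sigma$, and its linear part is a polynomial in $\sigma$. At $\sigma=\lambda$ this linear part has rank $d$. It therefore has rank at least $d$ for all but finitely many $\sigma$. The data in question lie in the zero sets of these affine maps. ∎

PROPOSITION 8. *If* (4) *and* (11) *hold, then $A$ fails to work for some piecewise linear $f$.*

*Proof.* Affine changes of variable preserve (1), so we may choose the interval. Take $N\ge1$ as in Lemma 6 and put $\Lambda:=|\lambda|+1$. Choose $U>\Lambda+1$ with

$$(a_{n,0}-a_{n+1,0})U>2\Lambda\qquad(n<N),$$

and then choose $\sigma\in(0,1/U)$ as in Lemma 7. Let $\Omega$ be the open convex set of data with

$$U-1<u_0<U,\qquad|\lambda|<u_k<\Lambda\quad(1\le k<N),\qquad u_N<\Lambda.$$

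Continue each of these by $g_\sigma$.

Every such sequence is a Mann iteration. Indeed, $g_\sigma\le\Lambda$ on $(-\infty,U]$, so $u_k\le\Lambda$ for all $k\ge1$. Consequently

$$x_0>x_1>\dots>x_{N-1}>X:=a_{N,0}U+\Lambda\ge x_n\qquad(n\ge N).$$

Let $f:=g_\sigma$ on $(-\infty,X]$ and $f(x_n):=u_{n+1}$ for $n<N$. Interpolate linearly, and make $f$ constant beyond $x_0$. Then $f$ maps $[-U',U]$ into itself for large $U'$, and generates the given sequence from $u_0$.

It remains to find divergent data in $\Omega$. Suppose that there are none. All limits are fixed points of $g_\sigma$. By Lemmas 6 and 7, the data with limit $0$ lie in a countable union $Z$ of affine subspaces of codimension at least two.

*Case* (i): $\lambda<-1$. The only fixed point is $0$, so $\Omega\subset Z$, which is absurd.

*Case* (ii): $\lambda>1$. The fixed points are $0$ and $\pm z$, where $z>\lambda$. Let $\Omega_\pm$ be the sets of data with limit $\pm z$.

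These sets are open. For data in $\Omega_+$, choose $N_1\ge N$ with $u_k>\lambda$ for $k\ge N_1$. Then choose $N_2\ge N_1$ with

$$\sum_{k<N_1}a_{n,k}(|u_k|+1+\lambda)\le\lambda-1\qquad(n\ge N_2).$$

For nearby data, the terms with $k<N_1$ change by less than $1$, and $u_k>\lambda$ persists for $N_1\le k\le N_2$. Induction gives $x_n\ge1$ and $u_{n+1}\ge\lambda$ for $n\ge N_2$, so the limit is again $z$. The argument for $\Omega_-$ is symmetric.

Both sets are nonempty. If $u_N>\lambda$, all terms are at least $\lambda$. In the other direction, fix $u_0,\dots,u_{N-1}$. Since the columns of $A$ tend to zero and $a_{n,N}>0$, a sufficiently negative $u_N$ gives

$$\sum_{k\le N}a_{n,k}(u_k+\lambda)\le\lambda-1\qquad\text{for all }n\ge N.$$

Induction then gives $x_n\le-1$ and $u_{n+1}\le-\lambda$ for $n\ge N$.

Finally, $\Omega\setminus Z$ is dense in $\Omega$. It is also connected, because any two of its points are joined to almost every third point of $\Omega$ by segments missing $Z$. It cannot be covered by the disjoint nonempty open sets $\Omega_\pm$. This contradiction finishes the proof. ∎

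We can now give the criterion.

THEOREM 9. *Let $A$ have a profile $w$, as in* (2) *and* (3), *and satisfy* (4). *In particular, $A$ may be the Hausdorff mean of any density satisfying* (2). *The following are equivalent.*

(a) *Iteration* (1) *converges to a fixed point for every Lipschitz $f$ and every $u_0$.*

(b) *The moment function takes no nonzero real value at a nonreal point of $\operatorname{Re}s\ge0$.*

(c) *Condition* (P) *holds.*

*If* (V) *holds, these are also equivalent to:*

(d) *Iteration* (1) *converges to a fixed point for every continuous $f$ and every $u_0$.*

*The implications from* (c) *to* (a) *and* (d) *do not require* (4).

*Proof.* Proposition 8 shows that (a) implies (b).

Assume (b). The open first quadrant with the zeros of $m$ removed is connected, and $\operatorname{Im}m$ does not vanish on it. Since $m'(1)<0$, the sign is negative. Thus $\operatorname{Im}G(\omega)\le0$ for $\omega>0$, and by (b) equality forces $G(\omega)=0$. This is (c).

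Assume (c) and fix $L\geq 1$. On the compact set of $\omega\ge0$ where $|G|\ge1/(2L)$, the function $\operatorname{Im}G/\omega$ is continuous and negative. For large $q$ the expression in (7) is negative there. Elsewhere it is at most $1/(4L^2)$. Proposition 4 gives (a).

Under (V), Proposition 5 shows that (c) implies (d), which contains (a). ∎

For $H_2$ and $C_2$ we have $m(s)=(1+s)^{-2}$ and $m(s)=2/[(1+s)(2+s)]$. Both satisfy (P) and (V). Thus the two iterations left open in [3, Example 14(c)] converge for all continuous $f$.

The sufficiency proofs adapt established methods. Frequency conditions such as (P) go back to Popov [11], and energy arguments for nonlinear Volterra equations were developed by Londen [9] and Staffans [15], among others. Sufficient conditions related to (7), for equations with many equilibria, appear in [8, 14]. The use of critical values in Step 4 is familiar from stochastic approximation [2]. Linear stability for moving-average and other Mann iterations is studied by Epperlein and Wirth [4]. The contribution of Theorem 9 is that, for the discrete nonlinear process (1), the frequency condition is necessary as well as sufficient.

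## 4. CRITICAL LIPSCHITZ CONSTANTS

Proposition 8 gives no control of the Lipschitz constant. For Hausdorff means and negative $\lambda$ we can do better.

PROPOSITION 10. *Let $A$ be the Hausdorff mean of $w$, and suppose that* (11) *holds with $\lambda<0$. Then there is a piecewise linear $|\lambda|$-Lipschitz $f$ for which* (1) *diverges from all but countably many starting points.*

*Proof.* For $0<\sigma<1$, the function $g_\sigma$ is a $|\lambda|$-Lipschitz self-map of $[\lambda,-\lambda]$ whose only fixed point is $0$. By Lemma 7 it suffices to prove that $Y_0=\{0\}$.

Suppose instead that $u_0=1$, that $u_{n+1}=\lambda x_n$ for all $n$, and that $u_n\to0$. The entire function

$$U(z):=e^{-z}\sum_{n\ge0}u_n\frac{z^n}{n!}=\sum_{j\ge0}c_jz^j$$

has $U(0)=1$ and tends to zero as $z\to+\infty$. The recurrence becomes

$$U'(z)+U(z)=\lambda\int_0^1U(rz)w(r)\,dr. \tag{13}$$

For $\operatorname{Re}s>0$ and $X\ge1$ put

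$$W(s):=\sum_{j\ge0}\frac{c_jX^{j-s}}{j-s}+\int_X^\infty U(z)z^{-s-1}dz. \tag{14}$$

This function is meromorphic, with at most simple poles at the positive integers $j$ and residues $-c_j$. It does not depend on $X$, since for $j<\operatorname{Re}s<j+1$ it equals $\int_0^\infty(U(z)-\sum_{i\le j}c_iz^i)z^{-s-1}dz$.

Subtract from (13) its value at $z=0$ and integrate against $z^{-s-1}$, with $0<\operatorname{Re}s<1$. Integration by parts and analytic continuation give

$$(s+1)W(s+1)=(\lambda m(s)-1)W(s)\qquad(\operatorname{Re}s>0).$$

It follows that $W(s_0+1)=0$. This is immediate when $\sigma_0>0$. When $\sigma_0=0$, use $W(s_0+\varepsilon)=o(1/\varepsilon)$ and $\lambda m(s_0+\varepsilon)-1=O(\varepsilon)$. Hence $W(s_0+j)=0$ for all $j\ge1$, and

$$F(s):=W(s)\frac{\sin\pi s}{\sin\pi(s-s_0)}$$

is analytic in $\operatorname{Re}s>\sigma_0$.

Let $\sigma_1:=\sigma_0+\frac12$. For each fixed $X$, the function $X^sF(s)$ is bounded on $\operatorname{Re}s\ge\sigma_1$. This follows from (14) outside small discs of fixed radius about the integers and the points $s_0+j$, and from the maximum principle inside them. By the Phragmén–Lindelöf principle,

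$$|F(s)|\le X^{\sigma_1-\operatorname{Re}s}\sup_{\operatorname{Re}\zeta=\sigma_1}|F(\zeta)|.$$

Letting $X\to\infty$, as in the proof of Carlson's theorem, we get $F=0$. So $W=0$, all $c_j$ with $j\ge1$ vanish, and $U=1$. This contradicts $U(z)\to0$. ∎

We now show that Propositions 4 and 10 meet exactly for three families of Hausdorff means. They are given by $P:=1/m$ as follows.

(i) $P(s)=e^{\tau s}\prod_{j=1}^n(1+s/c_j)$, with $n\ge1$, $c_j>0$ and $\tau\ge0$.

(ii) $P(s)=(1+s)^\alpha$ with $\alpha>0$, which is $H_\alpha$.

(iii) $P(s)=\Gamma(s+\alpha+1)/[\Gamma(\alpha+1)\Gamma(s+1)]$ with $\alpha>0$, which is $C_\alpha$.

The mean in (i) is the product of the $n$ weighted means with weights $\Gamma(k+c_j)/k!$ and an Euler mean. Its kernel is a shifted convolution of exponential densities, so it satisfies (V) and hence (2).

Write $P(i\omega)=\rho e^{i\theta}$, with $\theta$ continuous and $\theta(0)=0$. In each family $\theta'$ is positive and nonincreasing on $(0,\infty)$. This is clear for (i) and (ii). For (iii), the integral formula for $\Gamma'/\Gamma$ gives

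$$\theta'(\omega)=\int_0^\infty\cos\omega t\;\frac{t}{2\sinh(t/2)}\Big(\int_{1/2}^{\alpha+1/2}e^{-ct}dc\Big)dt.$$

This is a positive multiple of the convolution of $\operatorname{sech}^2\pi\omega$ with $\int_{1/2}^{\alpha+1/2}c(c^2+\omega^2)^{-1}dc$. Both functions are positive, even and decreasing in $|\omega|$, and therefore so is their convolution.

If $\theta$ reaches $\pi$ at some $\omega_*$, define

$$L_*:=\rho(\omega_*)=-1/m(i\omega_*).$$

Otherwise put $L_*:=\infty$. In (ii) and (iii), $\theta$ increases to $\alpha\pi/2$, so $L_*$ is finite exactly when $\alpha>2$.

In the next two lemmas $P$ belongs to one of these families and $L_*<\infty$. A star denotes a value at $\omega_*$, and

$$v:=\omega^2,\qquad R(v):=\rho^2,\qquad S(v):=\frac{\rho\sin\theta}{\omega}=\frac{\operatorname{Im}P(i\omega)}\omega.$$

Note that $R'>0$ and $S(v_*)=0$.

LEMMA 11. *For $0<v<v_*$,*

$$\frac{S(v)}{R(v_*)-R(v)}\ge-\frac{S'(v_*)}{R'(v_*)}. \tag{15}$$

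*Proof.* The right side is the limit of the left side as $v\uparrow v_*$.

*Case* (i). First let $\tau=0$. Then $S$ is a polynomial of degree $\lfloor(n-1)/2\rfloor$, and it vanishes where $\theta=j\pi$, $1\le j<n/2$. So all its zeros are positive, and $v_*$ is the least. Thus $S(v)/(v_*-v)$ is positive and nonincreasing on $(0,v_*)$.

Since $R=\prod(1+v/c_j^2)$ is convex, $(R(v_*)-R(v))/(v_*-v)$ is nondecreasing. Hence the left side of (15) is nonincreasing. For $\tau>0$, replace $e^{\tau s}$ by $(1+\tau s/N)^N$ and pass to the limit in this monotonicity statement.

*Case* (ii). Differentiating $S=\int_0^1\operatorname{Re}P'(i\omega r)\,dr$ gives, with $\psi:=\arctan\omega r$,

$$-\frac{S'}{R'}=\frac{\alpha-1}{2(1+\omega^2)^{\alpha/2}}\int_0^1r^2\Big(\frac{1+\omega^2r^2}{1+\omega^2}\Big)^{(\alpha-2)/2}\frac{\sin((\alpha-2)\psi)}{\tan\psi}\,dr.$$

For $0<\omega\le\omega_*$ we have $0<(\alpha-2)\psi<\pi$, so every factor is positive and nonincreasing in $\omega$. Cauchy's mean value theorem gives (15).

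*Case* (iii). Integer orders belong to (i). So let $\alpha=n+\delta$, with $n\ge2$ and $0<\delta<1$. Put $b_j:=j+\alpha$. Then $P$ is the limit, locally uniformly in $\operatorname{Re}s>-1$, of

$$P_N(s):=\prod_{j=1}^{n+N}(1+s/j)\Big/\prod_{j=1}^N(1+s/b_j).$$

The corresponding $S_N$ is rational, with $S_N(-s^2)=[P_N(s)-P_N(-s)]/(2s)$. It has simple poles at the points $-b_j^2$, and a numerator of degree at most $N+d$, where $d:=\lfloor(n-1)/2\rfloor$.

We locate all its zeros for large $N$. The phase of $P_N(i\omega)$ tends to $n\pi/2$, which gives $d$ positive zeros. Between consecutive $b_j$, the function $P_N(-s)$ runs between infinities of opposite signs. This gives $N-1$ zeros $-z_j$, with $b_j^2<z_j<b_{j+1}^2$.

At most one zero remains. If $n$ is even it is positive, since the phase of $P_N$ exceeds $n\pi/2=(d+1)\pi$ somewhere. If $n$ is odd, then $P_N(-s)$ goes from $0$ to $+\infty$ as $s$ goes from $n+1$ to $b_1$. The remaining zero then lies between $-b_1^2$ and $-(n+1)^2\le-16$.

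Let $E(v):=1$ for even $n$ and $E(v):=v+16$ for odd $n$. Each factor $(v+z_j)/(v+b_j^2)$ decreases for $v>0$. Factoring $S_N$ and letting $N\to\infty$, we conclude that $S(v)/[(v_*-v)E(v)]$ is nonincreasing on $(0,v_*)$. Thus

$$\frac{S(v)}{v_*-v}\ge-S'(v_*)\frac{E(v)}{E(v_*)}.$$

It remains to prove that

$$\frac{R(v_*)-R(v)}{v_*-v}\le R'(v_*)\frac{E(v)}{E(v_*)}. \tag{16}$$

Write $R=(1+v)R_1$, where

$$R_1(v)=T(v)\prod_{j=2}^n(1+v/j^2),\qquad T(v):=\prod_{j>n}\frac{1+v/j^2}{1+v/(j+\delta)^2}.$$

By interlacing, each partial product of $T$ has the form $e_0-\sum e_j/(v+b_j^2)$ with $e_j>0$. Since $b_j^2>4$, its product with $v+4$ is convex. Hence $T$ is increasing, $R_1$ and $R$ are convex and increasing, and $R_1'/R_1\ge1/(v+4)$. Convexity of $R$ proves (16) for even $n$.

For odd $n$ we have $v_*\le11$, because $\theta$ increases with $\alpha$ and $v_*=11$ when $\alpha=3$. Convexity of $R_1$ gives

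$$\frac{R(v_*)-R(v)}{v_*-v}\le R_1(v_*)+(1+v)R_1'(v_*)=R'(v_*)\frac{v+c}{v_*+c},$$

where $c:=1+R_1(v_*)/R_1'(v_*)\le v_*+5\le16$. The last fraction increases with $c$, so (16) follows. ∎

LEMMA 12. *There is a $q>0$ such that $|G(\omega)|^2+q\operatorname{Im}G(\omega)/\omega\le L_*^{-2}$ for all $\omega>0$.*

*Proof.* Let $\ell(\omega):=\log(\rho/\rho_*)$, $\kappa:=\omega_*\ell'_*/\theta'_*$ and $q:=2\kappa/\rho_*$. The required inequality is

$$R(v_*)-R(v)\le2\kappa\rho_*S(v),\quad\text{or equivalently}\quad\omega\sinh\ell+\kappa\sin\theta\ge0. \tag{17}$$

Since $2\kappa\rho_*=-R'(v_*)/S'(v_*)$, Lemma 11 proves this for $\omega\le\omega_*$.

We next check that $\omega^2\ell'$ is increasing. In (i) and (ii) it is a positive combination of functions $\omega^3/(c^2+\omega^2)$, whose derivatives are

$$H(c):=\frac{\omega^2(3c^2+\omega^2)}{(c^2+\omega^2)^2}>0.$$

In (iii), with $\alpha=n+\delta$ as before,

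$$(\omega^2\ell')'=\sum_{j=1}^nH(j)+\sum_{j>n}[H(j)-H(j+\delta)].$$

As $c$ increases from $0$, the function $H$ rises from $1$ to $9/8$, attained at $c^2=\omega^2/3$, and then decreases. If $\omega^2\le3$, every term above is positive. Otherwise $H(1)\ge1$, while the second sum is at least $-1/8$.

For $\omega>\omega_*$, this monotonicity and the concavity of $\theta$ give

$$\omega\sinh\ell\ge\omega\ell\ge\omega_*\ell_*'(\omega-\omega_*)=\kappa\theta'_*(\omega-\omega_*)\ge\kappa(\theta-\pi)\ge-\kappa\sin\theta.$$

This is (17). ∎

Combining these results gives the second main theorem.

THEOREM 13. *Let $A$ be a Hausdorff mean of type* (i), (ii) *or* (iii), *and let $0<L<\infty$. Then iteration* (1) *converges to a fixed point for every $L$-Lipschitz $f$ and every $u_0$ if and only if $L<L_*$. In particular, for $H_\alpha$ with $\alpha>2$ the condition is*

$$L<\sec^\alpha(\pi/\alpha).$$

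*Proof.* If $L_*=\infty$, then $0<\theta<\pi$ for $\omega>0$, and Theorem 9 applies. Otherwise Lemma 12 and Proposition 4 give convergence for $L<L_*$. Proposition 10, with $\lambda:=-L_*$ and $s_0:=i\omega_*$, gives failure for $L\ge L_*$. For $H_\alpha$ we have $\omega_*=\tan(\pi/\alpha)$. ∎

Theorem 13 is the counterpart of the condition $t<2/(L+1)$ for the segmenting iteration with constant step $t$, stated by Hillam [7] and proved in [3]. In both settings the threshold is the one predicted by the linear map $-Lx$.

For integer $n$, the number $\sec^n(\pi/n)$ is the classical secant bound for cyclic negative feedback systems. Arcak and Sontag [1] use it to prove global stability of the equilibrium of such a system. In Theorem 13 the process is discrete and nonautonomous, the order may be fractional, and $f$ may be nonmonotone with any number of fixed points.

EXAMPLE 14. (a) The critical constants of $H_3$, $H_4$ and $H_6$ are $8$, $4$ and $64/27$. Those of $C_3$ and $C_4$ are $10$ and $21/4$. For three weighted means in (i), with $\tau=0$,

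$$L_*=\frac{(c_1+c_2)(c_2+c_3)(c_3+c_1)}{c_1c_2c_3}.$$

(b) Suppose that $rw(r)$ is bounded and nondecreasing on $(0,1)$. Then $K$ is nonincreasing on $(0,\infty)$, condition (V) holds, and

$$i\omega G(\omega)=\int_{(0,\infty)}(1-e^{-i\omega t})\,|dK(t)|.$$

The real part is nonnegative, and vanishes only when the whole integral does. Thus (P) holds, and every matrix with this profile works for all continuous $f$. One such matrix averages the $u_k$ with $n/2\le k\le n$.

(c) Positive values of $m$ cannot be ignored in Theorem 9(b). Let $w(r):=c\,[1+\cos(10\log r)]$, where $c$ is the normalizing constant. Then

$$m(s)=c\Big[\frac1{1+s}+\frac1{2(1+s-10i)}+\frac1{2(1+s+10i)}\Big]$$

has positive real part on $\operatorname{Re}s\ge0$, so (11) has no solution with $\lambda<0$. Yet

$$\operatorname{Im}m(9i)=c\Big(-\frac9{82}+\frac14-\frac{19}{724}\Big)>0,$$

so the Hausdorff mean of $w$ fails for some piecewise linear map.

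The rational function $(1+s)m(s)$ has no zeros or poles in the closed right half-plane or at infinity. This mean is therefore equivalent to $C_1$ as a summability method [6, Chap. XI]. Since $C_1$ works for every continuous $f$, that property is not preserved under equivalence of summability methods.

We have not decided whether (V) can be removed from Theorem 9(d), or what the criterion is for Hausdorff means whose measure has a singular part.
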